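\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\bm{X}}
\newcommand{\uu}{\bm{u}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{From Projection Tail Ratios to Multivariate Structure:\\ Convex Cores, Centerpoints and Approximate Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

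\begin{abstract}
We study what the quantiles of one-dimensional projections reveal about a distribution on $\R^p$. Suppose that, at one sufficiently small level $q$ and in every direction, the distance between the $q$ and $1-q$ quantiles is at most $\tau$ times the interquartile range. We construct a convex set of probability at least $1-12q$ on which all standardized projections have dimension-free $r$th moments, for each $1\le r<2$ with $q\tau^r\le c(2-r)$. As a consequence, the tail ratio replaces the dimension in Rado's centerpoint theorem: if $q\tau\le10^{-5}$, some point has halfspace depth at least $1/(5\tau)$. This order is optimal, and once $q\tau$ exceeds an absolute constant the worst-case depth is exactly $1/(p+1)$. We also quantify the projection characterization of normality. If every projection is within a small Kolmogorov distance $\eps$ of some normal law, then, uniformly over halfspaces, the distribution is centrally symmetric up to $O(\eps\sqrt{\log(1/\eps)})$ and multivariate normal up to $O(\eps\log p+\eps\log^2(1/\eps))$. The first rate is optimal, and so is the term $\eps\log p$ while it is below one.
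\end{abstract}

\section{Introduction}\label{sec:introduction}

Multivariate models are often checked one projection at a time. The justification is the theorem of \citet{cramer1936}, together with the fact that a random vector is normal exactly when all its projections are normal. \citet{malkovich1973} turned this fact into tests by maximizing univariate shape statistics over directions, and \citet{baringhaus1991} developed the limit theory. More recently, \citet{banerjee2026} proposed a version that needs no moments. They compute quantile skewness and an interquantile tail ratio in each direction, the latter at a single tail level, and use the results to choose among symmetric, skewed and heavy-tailed models. Their population results go from the model to the diagnostic: central symmetry makes the skewness vanish, and ellipticity makes the tail ratio constant.

Choosing a model requires the opposite implication, and two difficulties remain even when every direction is inspected. First, each projection is centered and scaled separately. Nothing says that the projected medians come from one center, or the projected scales from one scatter matrix. Second, a statistic at level $q$ ignores a portion of the distribution in each direction. That portion changes with the direction, and in high dimensions the ignored portions may cover the whole space. The first difficulty already arises when all projections have exactly the same shape; see \citet{ferguson1962}, \citet{eaton1981} and \citet{koldobsky2009}.

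The existence of a center is a question about halfspace depth \citep{tukey1975}, whose level sets are cut out by directional quantiles \citep{kong2012}. \citet{rado1946} proved that every distribution on $\R^p$ has a point of depth at least $1/(p+1)$, and this cannot be improved in general. The maximal depth measures symmetry and gives a lower bound for the breakdown point of the halfspace median \citep{donoho1992,nagy2019}. Apart from symmetric laws, dimension-free bounds are known for convex bodies and for classes of convex measures \citep{grunbaum1960,caplin1991,bobkov2010}. They also follow from the Paley--Zygmund inequality when two moments of the projections are comparable. These results use the mean as the center, and their hypotheses constrain the tails at all levels.

This paper shows that one tail level is enough. Suppose that the tail ratio at a level $q\le1/300$ is at most $\tau$ in every direction. We prove three groups of results.

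First, a single convex set $K$ of probability at least $1-12q$ removes the outliers for all directions at once. On $K$, every projection has an $r$th moment controlled by its own quantiles, provided $1\le r<2$ and $q\tau^r\le c(2-r)$ (Theorems~\ref{thm:core} and~\ref{thm:moments}). Neither the discarded mass nor the moment bound depends on $p$. For each such $r$, the condition on $q\tau^r$ is necessary up to a constant.

Second, if $q\tau\le10^{-5}$, the mean of the distribution on $K$ has depth at least $1/(5\tau)$ (Theorem~\ref{thm:depth}). It is also an approximate center of symmetry when the quantile skewness is small at all levels between $q$ and $1/2$ (Theorem~\ref{thm:symmetry}). The worst-case depth is of order $\max(1/p,1/\tau)$ in this range, whereas it equals $1/(p+1)$ when $q\tau\ge C$ (Theorem~\ref{thm:worst}). The transition thus occurs at the order of the Cauchy tail ratio.

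Third, suppose that every projection is within a small Kolmogorov distance $\eps$ of some normal law. Then a common center exists up to error $C\eps\sqrt{\log(1/\eps)}$, and a common normal model exists up to error $C\eps\{\log p+\log^2(1/\eps)\}$, both measured on halfspaces (Theorem~\ref{thm:normal}). With the matching examples, this shows that as $\eps\to0$, approximate normality of all projections forces approximate joint normality in this sense if and only if $\eps\log p\to0$.

The construction of $K$ adapts the random-sign and exhaustion argument behind the factorization theorems of \citet{nikishin1970} and \citet{maurey1974}. Those theorems start from a given norm and from boundedness in probability at every level. Here there is one level and no given norm, so the size of a projection is measured on the set that is being constructed. Successive removal of slabs was used by \citet{dunagan2004}, with bounds depending on the dimension. In robust estimation, \citet{steinhardt2018} extract subsets with bounded variance from first-moment conditions. \citet{hopkins2020} and \citet{diakonikolas2020} pass from directional quantile bounds to such subsets when the center is given and the scale is Euclidean. On the side of location, \citet{kalton1978} showed that quasi-linear functionals on B-convex Banach spaces are close to linear. We assume neither a center nor convexity of the directional scale. To our knowledge, no earlier dimension-free depth bound uses only finitely many quantile levels to restrict the tails.

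Section~\ref{sec:framework} fixes the notation and the assumptions. Section~\ref{sec:theory} constructs the core and derives its consequences. Section~\ref{sec:extremal} gives the distributions that show optimality, and Section~\ref{sec:conclusions} discusses limitations.

\section{Mathematical framework}\label{sec:framework}

Let $\X$ be a random vector in $\R^p$, $p\ge2$. It need not have a density or any moment, so empirical distributions are included. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Directional quantile functionals}

For $\uu\in\Sph$ and $0<a<1$, put $Q_a(\uu)=\inf\{y:\Prob(\uu^\top\X\le y)\ge a\}$. Fix $q\in(0,1/4)$ and write
\[
M(\uu)=Q_{1/2}(\uu),\qquad I(\uu)=Q_{3/4}(\uu)-Q_{1/4}(\uu),\qquad W(\uu)=Q_{1-q}(\uu)-Q_q(\uu).
\]
The tail ratio of \citet{banerjee2026} is $W(\uu)/I(\uu)$. As $q\to0$, its normal value $\tau_q^N$ is of order $\sqrt{\log(1/q)}$, and its Student-$t_\nu$ value is of order $q^{-1/\nu}$. We state our bound on it in a form that allows degenerate directions.

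\begin{assumption}[Bounded tail ratio at one level]\label{ass:tail}
For some $\tau\ge1$, we have $W(\uu)\le\tau I(\uu)$ for every $\uu\in\Sph$.
\end{assumption}

Let $S(\uu)\in[0,1]$ be the largest absolute quantile skewness over the levels in $[q,1/2)$. That is, $S(\uu)$ is the smallest nonnegative number such that
\[
|Q_{1-a}(\uu)+Q_a(\uu)-2M(\uu)|\le S(\uu)\{Q_{1-a}(\uu)-Q_a(\uu)\},\qquad q\le a<1/2.
\]
We also use the winsorized mean absolute deviation
\[
\ell(\uu)=\int_0^{1/2}\{Q_{1-(a\vee q)}(\uu)-Q_{a\vee q}(\uu)\}\,da,
\]
which lies between $I(\uu)/4$ and $W(\uu)/2$.

\subsection{Depth, halfspace distance and affine functions}

The halfspace depth of $\btheta\in\R^p$, and the halfspace distance between the laws of $\X$ and $\X'$, are
\[
D(\btheta)=\inf_{\uu\in\Sph}\Prob(\uu^\top\X\ge\uu^\top\btheta),\qquad
d_H(\X,\X')=\sup_{\uu,\,t}\bigl|\Prob(\uu^\top\X\le t)-\Prob(\uu^\top\X'\le t)\bigr|.
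\]

Let $\V$ be the linear space of affine functions $Y=\bm v^\top\X+b$, with $\bm v\in\R^p$ and $b\in\R$. Including the constants lets us add projections without choosing a center. We identify a set $K\subset\R^p$ with the event $\{\X\in K\}$, write $\E[Y;K]=\E[Y\mathbf 1_K]$, and define
\[
\rho_K(Y)=\E[\min(1,Y^2);K].
\]

\section{Theoretical results}\label{sec:theory}

We first extend Assumption~\ref{ass:tail} from single projections to sums of squares of arbitrarily many projections. This bounds the total mass lost when slabs are removed one after another. The remaining results are derived from the set that survives.

\subsection{Construction of a convex core}

\begin{lemma}[Tail bound for affine functions]\label{lem:affine}
Suppose Assumption~\ref{ass:tail} holds. If $Y\in\V$, $x>0$ and $\Prob(|Y|>x)<1/4$, then $\Prob(|Y|>2\tau x)\le2q$.
\end{lemma}

\begin{proof}
The quantiles $Q_a$ of $Y$ satisfy $Q_{1-q}-Q_q\le\tau I$, where $I=Q_{3/4}-Q_{1/4}$. The hypothesis puts both quartiles in $[-x,x]$. Hence
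\[
Q_{1-q}\le Q_{1/4}+\tau I=Q_{3/4}+(\tau-1)I\le2\tau x,
\]
and likewise $Q_q\ge-2\tau x$. The complement of $[Q_q,Q_{1-q}]$ has probability at most $2q$.
\end{proof}

\begin{lemma}[Tail bound for sums of squares]\label{lem:squares}
Suppose Assumption~\ref{ass:tail} holds. Let $Y_1,\ldots,Y_n\in\V$ and $R=(\sum_iY_i^2)^{1/2}$. If $\Prob(R>1)\le1/8$, then $\Prob(R>16\tau)\le12q$.
\end{lemma}

\begin{proof}
Let $U=\sum_i\xi_iY_i$, where the $\xi_i$ are independent uniform signs. We write $\Prob_\xi$ for probability over the signs and keep $\Prob$ for probability over $\X$. Wherever $R\le1$, Hoeffding's inequality gives $\Prob_\xi(|U|>4)\le2e^{-8}$. By Fubini's theorem and Markov's inequality, the set $\mathcal G$ of sign vectors with $\Prob(|U|>4,R\le1)<1/8$ satisfies
\[
\Prob_\xi(\mathcal G^c)\le16e^{-8}<1/48.
\]
For signs in $\mathcal G$ we have $\Prob(|U|>4)<1/4$, so Lemma~\ref{lem:affine} gives $\Prob(|U|>8\tau)\le2q$.

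At every value of $\X$, we have $\E_\xi U^2=R^2$ and $\E_\xi U^4\le3R^4$. The Paley--Zygmund inequality gives $\Prob_\xi(|U|\ge R/2)\ge3/16$. Wherever $R>16\tau$, it follows that $\Prob_\xi(\mathcal G,|U|>8\tau)\ge3/16-1/48=1/6$. Integrating over $\X$ yields $\Prob(R>16\tau)/6\le2q$.
\end{proof}

We next describe the removal procedure. Fix a closed convex set $K_0$ and positive numbers $\Lambda,\beta,\gamma$. Call $Y\in\V$ \emph{admissible for $K$} if
\[
\rho_K(Y)<\gamma\qquad\text{and}\qquad\Prob(|Y|>\Lambda,K)>\beta\rho_K(Y).
\]
Call $Y_1,\ldots,Y_n$ a \emph{peeling sequence} if each $Y_j$ is admissible for $K_{j-1}$, where $K_j=K_{j-1}\cap\{|Y_j|\le\Lambda\}$. For $j<n$ we then have
$\rho_{K_{n-1}}(Y_j)\le\rho_{K_{j-1}}(Y_j)<\Prob(K_{j-1}\setminus K_j)/\beta$. The removed sets are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{j=1}^n\rho_{K_{n-1}}(Y_j)\le\frac{\Prob(K_{n-1}^c)}{\beta}+\gamma.
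\end{equation}

\begin{lemma}[Exhaustion]\label{lem:exhaustion}
Suppose that $\Prob(K_n^c)\le\eta$ for every peeling sequence of length $n\ge0$. Then there is a closed convex set $K\subset K_0$ with $\Prob(K^c)\le\eta$ for which no function is admissible.
\end{lemma}

\begin{proof}
Build a peeling sequence greedily. At step $n$, choose an admissible $Y_n$ whose removed mass is at least half the supremum of the masses that admissible functions would remove. If the procedure stops, take the last set. Otherwise put $K=\bigcap_nK_n$, so that $\Prob(K^c)\le\eta$. The removed masses are summable, and hence the suprema tend to zero.

Suppose $Y$ is admissible for $K$. Both defining inequalities are strict, so by dominated convergence $Y$ is admissible for $K_n$ for all large $n$. It would remove at least the fixed mass $\Prob(|Y|>\Lambda,K)>0$ from each of these sets, a contradiction.
\end{proof}

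\begin{theorem}[A common core for all directions]\label{thm:core}
Suppose Assumption~\ref{ass:tail} holds with $q\le1/300$. There is a closed convex set $K\subset\R^p$ with $\Prob(K)\ge1-12q$ and the following property. For every $Y\in\V$ and every $x>0$ with $\Prob(|Y|>x)\le12q$,
\begin{equation}\label{eq:core}
\Prob(|Y|>x,K)\le300\,q\;\E\Bigl[\min\Bigl\{1,\frac{(16\tau Y)^2}{x^2}\Bigr\};K\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Take $K_0=\R^p$, $\Lambda=16\tau$, $\beta=300q$ and $\gamma=1/25$. We show by induction that every peeling sequence has $\Prob(K_n^c)\le12q$. Assume this for $K_{n-1}$, and put $R^2=\sum_{j\le n}Y_j^2$. If $R>1$, then $\sum_j\min(1,Y_j^2)\ge1$. Thus \eqref{eq:budget} gives
\[
\Prob(R>1)\le\Prob(K_{n-1}^c)+\sum_{j=1}^n\rho_{K_{n-1}}(Y_j)\le12q+\frac1{25}+\frac1{25}<\frac18.
\]
Since $K_n^c\subset\{R>16\tau\}$, Lemma~\ref{lem:squares} completes the induction.

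Let $K$ be the set given by Lemma~\ref{lem:exhaustion}, and consider $Y'=16\tau Y/x$. If $\rho_K(Y')<1/25$, then \eqref{eq:core} holds because $Y'$ is not admissible. Otherwise the right side of \eqref{eq:core} is at least $12q$, and the inequality follows from the hypothesis on $x$.
\end{proof}

We call $K$ the \emph{core}. The assumption concerns one probability level, while \eqref{eq:core} holds arbitrarily far into the tail of each projection.

\subsection{Moments on the core}

\begin{theorem}[Dimension-free moment bounds]\label{thm:moments}
In the setting of Theorem~\ref{thm:core}, let $1\le r<2$ and suppose that
\[
\kappa_r:=\frac{600\,q\,(16\tau)^r}{2-r}<1.
\]
If $Y\in\V$, $w\ge0$ and $\Prob(|Y|>w)\le12q$, then
\begin{equation}\label{eq:moments}
\E[|Y|^r;K]\le\frac{\E[\min(|Y|,w)^r;K]}{1-\kappa_r},\qquad
\E[(|Y|^r-w^r)_+;K]\le\kappa_r\,\E[|Y|^r;K].
\end{equation}
In particular, $\E[|\uu^\top\X-M(\uu)|^r;K]\le W(\uu)^r/(1-\kappa_r)$ for every $\uu\in\Sph$.
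\end{theorem}

\begin{proof}
For $z\ge w$, put $Y_z=\min(|Y|,z)$ and
\[
m(z)=\E[Y_z^r;K]=\int_0^zrx^{r-1}\Prob(|Y|>x,K)\,dx.
\]
When $x\le z$, replacing $Y$ by $Y_z$ does not change the right side of \eqref{eq:core}. Moreover, for $b\ge0$,
\[
\int_0^\infty rx^{r-1}\min(1,b^2/x^2)\,dx=\frac{2b^r}{2-r}.
\]
Integrating \eqref{eq:core} over $w<x<z$ therefore gives $m(z)-m(w)\le\kappa_rm(z)$. Since $m(z)$ is finite, we may rearrange and let $z\to\infty$, which proves both parts of \eqref{eq:moments}. For the last claim, take $Y=\uu^\top\X-M(\uu)$ and $w=W(\uu)$, so that $\Prob(|Y|>w)\le2q$.
\end{proof}

\begin{remark}
Suppose the tail ratio is at most a fixed multiple of the Student-$t_\nu$ value, where $\nu>1$. Fix $1\le r<\min(\nu,2)$. For small $q$, the theorem writes the distribution as a contamination, of mass at most $12q$, of a law with uniformly controlled $r$th moments. For a data set of size $n$, it suffices to delete at most $12qn$ observations, the same ones for all directions.
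\end{remark}

\subsection{A dimension-free centerpoint theorem}

When $q\tau\le10^{-5}$, we have $\kappa_1=9600q\tau\le0.096$. Theorem~\ref{thm:moments} then shows that the \emph{core mean}
\[
\btheta=\E[\X\mid\X\in K]
\]
is well defined.

\begin{theorem}[Depth of the core mean]\label{thm:depth}
Suppose Assumption~\ref{ass:tail} holds with $q\tau\le10^{-5}$. Then $D(\btheta)\ge1/(5\tau)$.
\end{theorem}

\begin{proof}
Put $\delta=1/(5\tau)$, so that $q\le\delta<1/4$. Suppose that $\Prob(\uu^\top\X\ge\uu^\top\btheta)<\delta$ for some $\uu$, which we now drop from the notation for quantiles. Then $Q_{1-\delta}<\uu^\top\btheta$. Let
\[
Y=\uu^\top\X-Q_{1-\delta},\qquad a_\pm=\E[Y_\pm;K].
\]
We have $a_+>a_-$, $\Prob(Y>0)\le\delta$ and $\Prob(|Y|>W)\le2q$. By \eqref{eq:moments} with $r=1$ and $w=W$,
\[
a_+\le\delta W+\kappa_1(a_++a_-)\le I/5+0.192\,a_+.
\]
Hence $a_+\le0.248\,I$. On the other hand, $Y\le-I$ whenever $\uu^\top\X\le Q_{1/4}$. This gives $a_-\ge(1/4-12q)I\ge0.249\,I$, which contradicts $a_+>a_-$.
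\end{proof}

\subsection{From directional symmetry to central symmetry}

The next result bounds the distance between the directional median and a linear function. It gives a quantitative converse to the fact that central symmetry makes directional skewness vanish.

\begin{theorem}[A common center for the projected medians]\label{thm:symmetry}
Suppose Assumption~\ref{ass:tail} holds with $q\tau\le10^{-5}$. Then, for every $\uu\in\Sph$,
\[
|M(\uu)-\uu^\top\btheta|\le\{S(\uu)+11000\,q\tau\}\,\ell(\uu).
\]
\end{theorem}

\begin{proof}
Fix $\uu$ and put $Y=\uu^\top\X-M$. Let $\bar Y$ be $Y$ clipped to $[Q_q-M,Q_{1-q}-M]$. Integrating the quantile function gives $\E|\bar Y|=\ell$ and $|\E\bar Y|\le S\ell$. We also have
\[
|\bar Y|\le W,\qquad\Prob(Y\ne\bar Y)\le2q,\qquad|Y-\bar Y|\le W\mathbf 1\{Y\ne\bar Y\}+(|Y|-W)_+.
\]
In particular, $\E\min(|Y|,W)\le\ell+2qW$. Using $\Prob(K^c)\le12q$ and \eqref{eq:moments}, we obtain
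\[
|\E[Y;K]|\le S\ell+14qW+\frac{\kappa_1}{1-\kappa_1}(\ell+2qW)\le(S+10700\,q\tau)\ell,
\]
where the last step uses $W\le\tau I\le4\tau\ell$. Now divide by $\Prob(K)\ge1-12q$ and use $S\le1$.
\end{proof}

For example, if $S(\uu)=0$ in every direction, then each interval $[Q_a(\uu),Q_{1-a}(\uu)]$ with $q\le a<1/2$ is centered at $\uu^\top\btheta$ up to $Cq\tau\ell(\uu)$.

\subsection{From directional normality to joint normality}

We now consider distributions whose projections all have nearly normal shape. No relation is assumed between the parameters in different directions.

\begin{assumption}[Nearly normal projections]\label{ass:normal}
For every $\uu\in\Sph$ there are $m_{\uu}\in\R$ and $\sigma_{\uu}>0$ such that
$\sup_t|\Prob(\uu^\top\X\le m_{\uu}+\sigma_{\uu}t)-\Phi(t)|\le\eps$.
\end{assumption}

Throughout this subsection, $0<\eps\le\eps_0$ for a sufficiently small absolute constant $\eps_0$. We set
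\[
L=\log(1/\eps),\qquad q=2\eps,\qquad\tau=2\sqrt{2L}.
\]
Assumption~\ref{ass:normal} gives $W(\uu)\le2\sigma_{\uu}\Phi^{-1}(1-\eps)\le\tau\sigma_{\uu}$ and $I(\uu)\ge\sigma_{\uu}$. Thus Assumption~\ref{ass:tail} holds, with $q\tau\le10^{-5}$. Also, for each $Y\in\V$ there is a possibly degenerate normal variable $\zeta$ such that
\begin{equation}\label{eq:bv}
|\E f(Y)-\E f(\zeta)|\le\eps\,\mathrm{TV}(f)
\end{equation}
for every continuous $f$ with total variation $\mathrm{TV}(f)<\infty$. This follows by integration by parts.

To obtain the exact dependence on $p$, we need a version of Lemma~\ref{lem:squares} without the factor $\tau$. Its proof uses the link between normal random projections and concentration of length, which goes back to \citet{diaconis1984}.

\begin{lemma}[Maximal inequality under nearly normal projections]\label{lem:maximal}
Suppose Assumption~\ref{ass:normal} holds. Let $Y_1,\ldots,Y_n\in\V$ and $R^2=\sum_iY_i^2$. Suppose that some event $G$ satisfies $\Prob(G^c)\le\eps^{3/4}$ and $\E[R^2;G]\le1/9$. Then there is a set $J$ of at most $\eps^{-3}$ indices such that
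\[
\Prob\Bigl(\max_{i\notin J}|Y_i|>1\Bigr)\le C_0\eps,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $\Prob(R>1)\le1/8$, so Lemma~\ref{lem:squares} gives $\Prob(R>16\tau)\le24\eps$. The event $E=G\cap\{R\le16\tau\}$ therefore has $\Prob(E^c)\le2\eps^{3/4}$.

\emph{Step 1: removing large eigenvalues.} Let $\bm Y=(Y_1,\ldots,Y_n)^\top$. The matrix $\E[\bm Y\bm Y^\top;E]$ has trace at most one. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue above $\eps^2$, so that $\operatorname{tr}\Pi\le\eps^{-2}$. Put
\[
\bm Y'=\bm Y-\Pi\bm Y,\qquad\Gamma=\E[\bm Y'\bm Y'^\top;E].
\]
The coordinates of $\bm Y'$ belong to $\V$. Moreover, $\|\bm Y'\|\le R$, $\operatorname{tr}\Gamma\le1$ and $\|\Gamma\|_{\rm op}\le\eps^2$. The set $J=\{i:\Pi_{ii}>(32\tau)^{-2}\}$ has at most $(32\tau)^2\eps^{-2}\le\eps^{-3}$ elements. If $i\notin J$ and $R\le16\tau$, then $|Y_i-Y_i'|\le\Pi_{ii}^{1/2}R\le1/2$. It remains to prove that
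\begin{equation}\label{eq:maxprime}
\Prob\Bigl(\max_i|Y_i'|>1/2\Bigr)\le C\eps.
\end{equation}

\emph{Step 2: the parameters of a random combination.} Fix $A\subset\{1,\ldots,n\}$ and define
\[
R_A^2=\sum_{i\in A}Y_i'^2,\qquad s_A=\sum_{i\in A}\Gamma_{ii}\in[0,1],\qquad U=\sum_{i\in A}g_iY_i',
\]
where the $g_i$ are independent standard normal variables. Expectations $\E$ are taken over $\X$ with $\bm g$ fixed. Put $b=\eps^{-1/8}$. Outside a set of $\bm g$ of probability $4\eps$,
\begin{equation}\label{eq:goodg}
|\E[U;E]|\le\sqrt\eps,\qquad|\E[U^2;E]-s_A|\le\sqrt\eps,\qquad\E[U^2\mathbf 1\{|U|>b\};E]\le\sqrt\eps.
\end{equation}
Indeed, $\E[U;E]$ and $\E[U^2;E]-s_A$ have mean zero over $\bm g$. Their variances are at most $\|\E[\bm Y';E]\|^2\le\eps^2$ and $2\operatorname{tr}\Gamma^2\le2\eps^2$, respectively, so Chebyshev's inequality applies. At each point of $E$, the variable $U$ is centered normal over $\bm g$, with variance at most $CL$. The third quantity in \eqref{eq:goodg} thus has mean at most $\eps^2$, and Markov's inequality applies.

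Fix $\bm g$ satisfying \eqref{eq:goodg}, and let $\zeta\sim N(m,\sigma^2)$ correspond to $U$ in \eqref{eq:bv}. Let a bar denote clipping to $[-b,b]$. By \eqref{eq:goodg} and the bound on $\Prob(E^c)$,
\[
|\E\bar U|+|\E\bar U^2-s_A|\le C\sqrt\eps.
\]
By \eqref{eq:bv}, the same holds for $\bar\zeta$. In particular, $\E\bar\zeta^2\le2$. The Paley--Zygmund inequality gives $\E\bar\zeta^2\ge\frac3{16}\min\{b^2,(m^2+\sigma^2)/4\}$, so $m^2+\sigma^2\le C$. Clipping then changes the first two moments of $\zeta$ by at most $\eps$. We conclude that
\begin{equation}\label{eq:params}
|m|+|\sigma^2-s_A|\le C\sqrt\eps.
\end{equation}

\emph{Step 3: concentration of $R_A^2$.} Put $a_0=(1+s_A)^{-1/2}$ and
\[
f(x)=(1-x^2-3a_0^2)e^{-x^2/2}+2a_0^3.
\]
This function is even, and $\|f\|_\infty$, $\|f''\|_\infty$ and $\mathrm{TV}(f)$ are at most $C$. With $a=(1+v)^{-1/2}$, its mean under $N(0,v)$ is
\[
F(v)=a^3-3a_0^2a+2a_0^3=(a-a_0)^2(a+2a_0).
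\]
Thus $0\le F(v)\le C(v-s_A)^2$, and $F(v)\ge c$ when $|v-s_A|\ge1/10$. The mean of $f$ under $N(m,\sigma^2)$ is even in $m$ and has bounded second derivative in $m$. Hence \eqref{eq:bv} and \eqref{eq:params} give
\[
\E f(U)\le F(\sigma^2)+Cm^2+C\eps\le C\eps
\]
for $\bm g$ satisfying \eqref{eq:goodg}. For all other $\bm g$ we have $\E f(U)\le C$. Given $\X$, the law of $U$ is $N(0,R_A^2)$. Averaging over $\bm g$ therefore yields $\E F(R_A^2)\le C\eps$, and so
\begin{equation}\label{eq:subset}
\Prob(|R_A^2-s_A|\ge1/10)\le C\eps\qquad\text{for every }A.
\end{equation}

\emph{Step 4: averaging over subsets.} Consider a value of $\X$ at which $|Y_i'|>1/2$ for some $i$. Adding $i$ to a set $A$ that does not contain it increases $R_A^2-s_A$ by more than $1/4-\eps^2>1/5$. At least half of all sets $A$ therefore satisfy $|R_A^2-s_A|\ge1/10$ at this value. Averaging \eqref{eq:subset} over $A$ proves \eqref{eq:maxprime}.
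\end{proof}

\begin{theorem}[Stability of the projection characterization of normality]\label{thm:normal}
Suppose Assumption~\ref{ass:normal} holds with $\eps\le\eps_0$, and let $\btheta$ be the core mean. Then
\begin{equation}\label{eq:normalcenter}
d_H(\X-\btheta,\btheta-\X)\le C\eps\sqrt{\log(1/\eps)},\qquad D(\btheta)\ge\frac12-C\eps\sqrt{\log(1/\eps)}.
\end{equation}
Moreover, there is a covariance matrix $\Sigma$ such that
\begin{equation}\label{eq:normaljoint}
d_H\bigl(\X,N_p(\btheta,\Sigma)\bigr)\le C\eps\{\log p+\log^2(1/\eps)\}.
\end{equation}
\end{theorem}

\begin{proof}
For $\uu\in\Sph$, put $Z=(\uu^\top\X-m_{\uu})/\sigma_{\uu}$, and let $\bar Z$ be $Z$ clipped to $[-\tau,\tau]$. Then
\[
\Prob(|Z|>\tau)\le12q,\qquad|\E\bar Z|\le C\eps\sqrt L,\qquad|\E\bar Z^2-1|\le C\eps L.
\]
Theorem~\ref{thm:moments}, with $r=1$ and $w=\tau$, gives $\E[|Z|;K]\le C$ and $\E[|Z-\bar Z|;K]\le C\eps\sqrt L$. Also, $|\E[\bar Z;K^c]|\le24\eps\tau$. Therefore
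\begin{equation}\label{eq:z0}
|\uu^\top\btheta-m_{\uu}|/\sigma_{\uu}\le C\eps\sqrt L.
\end{equation}
So $\uu^\top(\X-\btheta)$ is within $C\eps\sqrt L$ of $N(0,\sigma_{\uu}^2)$ in Kolmogorov distance. This proves \eqref{eq:normalcenter}.

For \eqref{eq:normaljoint} we may assume that $\eps\log p\le1$. We peel a second time, starting from $K_0=K$, with
\[
\Lambda=1,\qquad\gamma=\eps^4,\qquad\beta=10C_1\eps,\qquad C_1=C_0+25.
\]
We claim that every peeling sequence has $\Prob(K_n^c)\le C_1\eps$. Assume this for $K_{n-1}$. Each step removes mass at most $\rho_{K_{j-1}}(Y_j)<\eps^4$, so $\Prob(K_n^c)\le\eps^{3/4}$. All $|Y_j|$ are at most one on $K_n$, so \eqref{eq:budget} gives $\E[\sum_jY_j^2;K_n]\le1/10+\eps^4\le1/9$. Apply Lemma~\ref{lem:maximal} with $G=K_n$. The steps in $J$ remove at most $\eps^{-3}\eps^4$ in total, and the other steps remove at most $C_0\eps$. Since $\Prob(K^c)\le24\eps$, the claim follows. Lemma~\ref{lem:exhaustion} now provides $K'\subset K$ with $\Prob(K'^c)\le C_1\eps$ and
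\begin{equation}\label{eq:second}
\Prob(|Y|>1,K')\le\beta\rho_{K'}(Y)\qquad\text{whenever }Y\in\V\text{ and }\rho_{K'}(Y)<\eps^4.
\end{equation}

For a set $B$, write $v_B(x)=\E[\min(Z^2,x^2);B]$. This function is locally absolutely continuous, with derivative $2x\Prob(|Z|>x,B)$. By \eqref{eq:core}, the derivative of $v_K$ is at most $C\eps L\,v_K(x)/x$ for $x\ge\tau$. Integrating up to $x_1=\eps^{-3}$ gives
\[
v_{K'}(x_1)\le v_K(x_1)\le(1+C\eps L)\,x_1^{C\eps L}\le1+C\eps L^2.
\]
For $x\ge x_1$ we have $\rho_{K'}(Z/x)\le v_{K'}(x_1)/x_1^2<\eps^4$. By \eqref{eq:second}, the derivative of $v_{K'}$ is at most $2\beta v_{K'}(x)/x$ in this range. Hence
\[
v_{K'}(px_1)\le(1+C\eps L^2)\,p^{2\beta}\le1+C\eps(L^2+\log p).
\]

It remains to remove the truncation. Apply Auerbach's lemma to $\V$ with the seminorm $\E[|Y|;K]$. It gives $h_1,\ldots,h_d\in\V$ of seminorm one, with $d\le p+1$, such that each $Y\in\V$ satisfies $|Y|\le\E[|Y|;K]\sum_j|h_j|$ almost surely on $K$. Put
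\[
K''=K'\cap\Bigl\{\sum_j|h_j|\le(p+1)/\eps\Bigr\}.
\]
This set does not depend on $\uu$, and $\Prob(K''^c)\le C\eps$ by Markov's inequality. On it, $|Z|\le C(p+1)/\eps\le px_1$ almost surely. Consequently,
\[
1-C\eps L\le\E[\bar Z^2;K'']\le\E[Z^2;K'']\le1+C\eps(L^2+\log p).
\]
Define $\Sigma=\E[(\X-\btheta)(\X-\btheta)^\top;K'']$. By \eqref{eq:z0} and the triangle inequality in $L^2(K'')$,
\[
\bigl|(\uu^\top\Sigma\uu)^{1/2}/\sigma_{\uu}-1\bigr|\le C\eps(L^2+\log p).
\]
Together with \eqref{eq:z0}, this bounds the Kolmogorov distance between $N(m_{\uu},\sigma_{\uu}^2)$ and $N(\uu^\top\btheta,\uu^\top\Sigma\uu)$ by $C\eps(L^2+\log p)$. Assumption~\ref{ass:normal} now gives \eqref{eq:normaljoint}.
\end{proof}

\section{Extremal distributions}\label{sec:extremal}

We now examine how far these results can be improved. The first family determines the worst-case depth on both sides of the threshold $q\tau\asymp1$. The others concern symmetry, moments and normality.

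\subsection{Worst-case depth}

Let $D^*(p,q,\tau)$ be the infimum of $\sup_{\btheta}D(\btheta)$ over all distributions on $\R^p$ that satisfy Assumption~\ref{ass:tail}.

\begin{theorem}[The two regimes of halfspace depth]\label{thm:worst}
Let $p\ge2$, $0<q<1/4$ and $\tau\ge1$. If $q\tau\le10^{-5}$, then
\[
\max\Bigl\{\frac1{p+1},\frac1{5\tau}\Bigr\}\le D^*(p,q,\tau)\le\max\Bigl\{\frac1{p+1},\frac{16}{\tau}\Bigr\}.
\]
There is an absolute constant $C$ such that $D^*(p,q,\tau)=1/(p+1)$ whenever $q\tau\ge C$.
\end{theorem}

\begin{proof}
The lower bounds are Rado's theorem and Theorem~\ref{thm:depth}. Both upper bounds use the following construction. Let $B_1,\ldots,B_n$ be positive random variables with sum $T$, and let $\iota$ be an independent uniform index. Define
\[
\X=T\bm e_\iota-(B_1,\ldots,B_n)^\top.
\]
This vector lies in $\mathcal H_n=\{\bm x\in\R^n:\sum_ix_i=0\}$, which we identify with $\R^{n-1}$. Every $\btheta\in\mathcal H_n$ has a coordinate $\theta_i\ge0$, and $X_i\ge0$ forces $\iota=i$. Thus every point has depth at most $1/n$. Nonzero linear functionals on $\mathcal H_n$ correspond to nonconstant $\uu\in\R^n$, modulo constant vectors, and
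\begin{equation}\label{eq:projection}
\uu^\top\X=\sum_i(u_\iota-u_i)B_i.
\end{equation}

\emph{The first regime.} The upper bound is trivial if $\tau<16$. Otherwise take $n=\min(p+1,\lfloor\tau/8\rfloor)$, and let the $B_i$ be independent and uniform on $(0,1)$. Put $\omega=\max_iu_i-\min_iu_i$. By \eqref{eq:projection}, $|\uu^\top\X|\le n\omega$, so $W\le2n\omega$. Given $\iota$, some coefficient in \eqref{eq:projection} has modulus at least $\omega/2$. The density of $\uu^\top\X$ is thus at most $2/\omega$, and $I\ge\omega/4$. Hence $W\le8nI\le\tau I$. Embedding $\mathcal H_n$ in $\R^p$ preserves this inequality and the depth bound.

\emph{The second regime.} We use a concentration inequality for infinitely divisible laws \citep[Chapter~III]{petrov1975}. If such a law has L\'evy measure $\nu$, every interval of length one has probability at most $C\{\int\min(1,x^2)\,\nu(dx)\}^{-1/2}$. Fix an absolute constant $A\ge1$ such that this bound is at most $1/3$ whenever the integral is at least $A$.

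Put $n=p+1$, $s=q/(7A)$ and $\lambda=2/s$. Let $N_{ij}$, for $i\le n$ and $j\in\mathbb Z$, be independent Poisson variables with means $s^j/n$, and set
\[
B_i=\sum_{j\in\mathbb Z}\lambda^jN_{ij}.
\]
Only finitely many terms with $j>0$ are nonzero. The remaining terms have finite total mean, because $s\lambda=2$. The total intensity is infinite, so $0<B_i<\infty$ almost surely. Define
\[
\psi(z)=\sum_{j\in\mathbb Z}s^j\min(1,\lambda^{2j}z^2).
\]
This function is even and continuous, increases from $0$ to $\infty$ with $|z|$, and satisfies $\psi(z/\lambda)=s\psi(z)$.

Fix a nonconstant $\uu$. The map $t\mapsto\min_yn^{-1}\sum_i\psi(t(u_i-y))$ is continuous and runs from $0$ to $\infty$ on $[0,\infty)$; the minimum may be restricted to $y\in[\min_iu_i,\max_iu_i]$. After rescaling $\uu$ and subtracting a constant vector, we may therefore assume that
\[
\frac1n\sum_i\psi(u_i)=A,\qquad\frac1n\sum_i\psi(u_i-y)\ge A\quad\text{for all }y\in\R.
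\]
Given $\iota$, the variable \eqref{eq:projection} is infinitely divisible, with $\int\min(1,x^2)\,\nu(dx)=n^{-1}\sum_i\psi(u_i-u_\iota)\ge A$. Every interval of length one thus has probability at most $1/3$, and $I\ge1$.

To bound $W$, write $\uu^\top\X=u_\iota T-\sum_iu_iB_i$. Let $b$ be the mean of the part of $\sum_{i,j}u_i\lambda^jN_{ij}$ with $|u_i|\lambda^j\le\lambda$. Chebyshev's inequality for this part and a union bound for the rest give
\begin{equation}\label{eq:bulk}
\Prob\Bigl(\Bigl|\sum_iu_iB_i-b\Bigr|>\lambda\Bigr)\le\frac1n\sum_i\psi(u_i/\lambda)=sA.
\end{equation}
Next, we claim that $\Prob(T>x)\le5\psi(1/x)$ for all $x>0$. For $x\le1$ this holds because $\psi(1/x)\ge1$. For $x>1$, let $k\ge0$ be the largest integer with $\lambda^k\le x$, and let $T'$ be the part of $T$ with $j\le k$. Then $\Prob(T\ne T')\le\sum_{j>k}s^j$. Since $\E T'=2(s\lambda)^k$ and $s^k\le1$,
\[
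\E T'^2=\sum_{j\le k}s^j\lambda^{2j}+4s^{2k}\lambda^{2k}\le5\sum_{j\le k}s^j\lambda^{2j}.
\]
Markov's inequality proves the claim. As $\iota$ is independent of $T$, it follows that
\[
\Prob(|u_\iota|T>\lambda)\le\frac5n\sum_i\psi(u_i/\lambda)=5sA.
\]
With \eqref{eq:bulk}, this gives $\Prob(|\uu^\top\X+b|>2\lambda)\le6sA<q$. Therefore $W\le4\lambda\le(56A/q)I$. Assumption~\ref{ass:tail} holds whenever $q\tau\ge56A$, while every point has depth at most $1/(p+1)$.
\end{proof}

\subsection{Stable distributions}

Exact symmetry of every projection cannot replace the condition on $q\tau$. The next example is a form of a known phenomenon for Cauchy variables \citep{ferguson1962,chen1983}. Its location shift, $(\log p)/\pi$ in units of scale, is the extreme value identified by \citet{puccetti2019} for $p+1$ Cauchy variables with a constant sum.

\begin{proposition}[Symmetric projections without a center]\label{prop:cauchy}
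For every $p\ge2$, there is a distribution on $\R^p$ whose projections are all Cauchy and in which every point has depth at most $1/\log p$. In particular, $S(\uu)=0$ and $W(\uu)/I(\uu)=\cot(\pi q)<1/(\pi q)$ for all $\uu$ and $q$.
\end{proposition}

\begin{proof}
Let $n=p+1$, and let $\xi_1,\ldots,\xi_n$ be independent $1$-stable variables with characteristic function $\exp\{-|t|-(2\mathrm i/\pi)t\log|t|\}$. Put $X_i=\xi_i-n^{-1}\sum_j\xi_j$, so that $\X\in\mathcal H_n$. If $\sum_iu_i=0$, multiplying characteristic functions shows that $\uu^\top\X$ is Cauchy with scale $\sum_i|u_i|$ and median $-(2/\pi)\sum_iu_i\log|u_i|$. For $X_i$, the scale is $2p/n$ and the median is $-(2p/n)(\log p)/\pi$. Hence $\Prob(X_i\ge0)\le1/\log p$. Every point of $\mathcal H_n$ has a nonnegative coordinate, which proves the depth bound.
\end{proof}

\begin{proposition}[Limits on moments and on joint normality]\label{prop:stable}
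Let $\X$ have independent coordinates with characteristic function $e^{-|t|^\alpha}$, where $1\le\alpha<2$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:tail} holds with $\tau=C_\alpha q^{-1/\alpha}$. Given $q$ and $\tau>\tau_q^N$, it also holds for all $\alpha$ close enough to $2$.
\item[(ii)] If $r\ge\alpha$ and $K_p\subset\R^p$ are any Borel sets of probability at least $1/2$, then $\max_i\E[|X_i|^r;K_p]\to\infty$ as $p\to\infty$.
\item[(iii)] If $\eps\le\eps_0$ and $\alpha=2-c\eps$ for a suitable $c$, then Assumption~\ref{ass:normal} holds. For $p$ larger than an absolute constant, every normal law is at halfspace distance at least $c\min(1,\eps\log p)$ from $\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each projection has the law of $\|\uu\|_\alpha X_1$. Part (i) follows from $\Prob(|X_1|>x)\le C_\alpha x^{-\alpha}$ and from convergence to $N(0,2)$ as $\alpha\to2$. For (ii), $\E|X_1|^r=\infty$, so $p^{-1}\sum_i|X_i|^r\to\infty$ in probability.

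For (iii), Fourier inversion bounds the Kolmogorov distance between $X_1$ and $N(0,2)$ by
\[
\frac1\pi\int_0^\infty\bigl|e^{-t^\alpha}-e^{-t^2}\bigr|\frac{dt}t\le C(2-\alpha)\le\eps.
\]
Suppose that $d_H(\X,N_p(\btheta,\Sigma))=\Delta$. We may assume that $\Delta+\eps$ is below a small absolute constant. Comparing the quartiles of $N(\uu^\top\btheta,\uu^\top\Sigma\uu)$ and $N(0,2\|\uu\|_\alpha^2)$ gives
\[
\uu^\top\Sigma\uu=2\|\uu\|_\alpha^2\{1+O(\Delta+\eps)\}
\]
uniformly in $\uu\ne0$. The trace of $\Sigma$ is the sum of $\uu^\top\Sigma\uu$ over the coordinate vectors, and it is also the average over $\{-1,1\}^p$. Thus $p^{2/\alpha-1}\le1+C(\Delta+\eps)$. This gives $\Delta\ge c\eps\log p-\eps$, and the claim follows.
\end{proof}

Taking $\alpha=r$ shows that the condition on $q\tau^r$ in Theorem~\ref{thm:moments} is necessary up to a constant depending on $r$. Taking $\alpha$ near $2$ shows that no bound $\tau>\tau_q^N$ yields dimension-free second moments on a core. Part (iii) shows that \eqref{eq:normaljoint} has the optimal order when $\log^2(1/\eps)\le\log p\le1/\eps$.

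\subsection{A planar obstruction to central symmetry}

The rate in \eqref{eq:normalcenter}, which holds in all dimensions, is already attained in the plane.

\begin{proposition}[Optimality of the rate for the center]\label{prop:planar}
For every $p\ge2$ and $\eps\le\eps_0$, there is a distribution satisfying Assumption~\ref{ass:normal} such that, for all $\btheta\in\R^p$,
\[
D(\btheta)\le\frac12-c\eps\sqrt{\log(1/\eps)},\qquad d_H(\X-\btheta,\btheta-\X)\ge c\eps\sqrt{\log(1/\eps)}.
\]
\end{proposition}

\begin{proof}
We may take $p=2$, since independent normal coordinates can be appended. Let $m(\bm t)=\operatorname{Re}(t_1+\mathrm it_2)^3/\|\bm t\|^2$, with $m(\bm 0)=0$. This function is odd, homogeneous of degree one, and smooth away from the origin. Let $k$ be the real function with Fourier transform $\mathrm i\,m(\bm t)e^{-\|\bm t\|^2/2}$. Split this transform smoothly into a Schwartz function and pieces supported on $\|\bm t\|\asymp2^{-j}$, $j\ge0$. By integration by parts, the $j$th piece contributes at most $C2^{-3j}(1+2^{-j}\|\bm x\|)^{-4}$ to $|k(\bm x)|$. Summing gives $|k(\bm x)|\le C(1+\|\bm x\|)^{-3}$.

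For small $\delta>0$, expand $\exp\{\mathrm i\delta m(\bm t)-\|\bm t\|^2/2\}$ in powers of $\delta$. We have
\[
\{\mathrm i\,m(\bm t)\}^je^{-\|\bm t\|^2/2}=j^{j/2}\bigl\{\mathrm i\,m(\bm t/\sqrt j)\,e^{-\|\bm t/\sqrt j\|^2/2}\bigr\}^j,
\]
which is the transform of a function with $L^1$ norm at most $j^{j/2}\|k\|_1^j$. The exponential is therefore the transform of a real integrable function $f=\varphi+\delta k+e$. Here $\varphi$ is the standard normal density, $\|e\|_1\le C\delta^2$ and $\int f=1$. Since $m(t\uu)=tm(\uu)$ for all real $t$, the projection of $f$ in a unit direction $\uu$ is exactly $N(\delta m(\uu),1)$.

Wherever $\varphi+\delta k<0$, we have $\varphi\le C\delta$ and hence $\|\bm x\|^2\ge\log(1/\delta)$. Integrating the bound on $k$ over this region gives
\[
\|f_-\|_1\le C\delta/\sqrt{\log(1/\delta)}.
\]
Let $\X$ have density $f_+/\int f_+$, which is within $2\|f_-\|_1$ of $f$ in $L^1$. With $\delta=c\eps\sqrt{\log(1/\eps)}$, Assumption~\ref{ass:normal} holds.

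The unit vectors at angles $\pi/3$, $\pi$ and $5\pi/3$ sum to zero, and each has $m(\uu)=-1$. For any $\btheta$, one of them satisfies $\uu^\top\btheta\ge0$. Hence $D(\btheta)\le\Phi(-\delta)+\eps$, which gives the first claim. The second follows from $2D(\btheta)\ge1-d_H(\X-\btheta,\btheta-\X)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A tail ratio at one small level, bounded over all directions, restricts the joint distribution in a way that does not weaken with the dimension. Below a constant multiple of the Cauchy value, one convex set excludes the outliers of every projection, and its mean is a deep point. Above a larger multiple, the same diagnostic guarantees no depth beyond Rado's bound. For nearly normal projections, location and scatter behave differently. An approximate center of symmetry exists in every dimension, while an accurate normal model is guaranteed only when $\eps\log p$ is small.

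The results have several limitations. The hypotheses concern the whole sphere, so a finite search such as that of \citet{banerjee2026} does not by itself verify them. The construction of the core is an existence argument and does not provide an efficient algorithm. The numerical constants are not optimized, and they do not cover the level $q=0.025$ used in that paper. Finally, we have not determined the worst-case depth in the window $10^{-5}<q\tau<C$, or whether the term $\eps\log^2(1/\eps)$ in \eqref{eq:normaljoint} can be reduced.

\end{document}
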